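\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assump}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\epsilon}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Reweighted Signatured Fictitious Play for Mean Field Games\\ with Common Noise on Arbitrary Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence theorem of Min and Hu for signatured deep fictitious play rests on a contraction. It needs a short horizon, exact best responses, and a small signature truncation error at every iterate. We remove all three requirements for weakly monotone mean-field games with common noise and affine dynamics, by letting a finite-dimensional variational inequality choose the averaging weights. The reweighted algorithm converges geometrically on every horizon, without a potential, even if each response achieves only a fixed fraction of the available improvement. Truncation enters only through the best approximation error of the equilibrium, which is optimal up to a constant. Control constraints and controlled volatilities are allowed. A linear-quadratic example shows that common noise prevents any choice of weights from converging faster than geometrically. A regularized variant matches this lower bound up to a factor of three in the number of rounds.
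\end{abstract}

\section{Introduction}

Mean-field games (MFGs) describe the equilibria of many small agents who interact through their distribution \cite{HMC,LL}. When the agents share a source of randomness, this distribution is a functional of the path of the common noise \cite{CD}. A numerical method must then represent that functional and also solve a fixed-point problem for it.

The Sig-DFP algorithm of Min and Hu \cite{MH} uses truncated signatures for the first task and fictitious play for the second. For convex, weakly monotone games, their Theorem 4.1 states that
\begin{equation}\label{eq:MH}
\sup_t\EE[\mc W_2^2(\tilde\mu^{(n)}_t,\mu^*_t)]+\int_0^T\EE|\alpha^{(n)}_t-\alpha^*_t|^2\ud t
\le C\Big(q^n\sup_t\EE[\mc W_2^2(\mu^{(0)}_t,\mu^*_t)]+\eps\Big),\qquad q<1.
\end{equation}
Here $\alpha^{(n)}$ is an exact best response, and $\eps$ is assumed to bound the signature approximation error of every iterate. The proof treats the iteration without averaging and takes $T$ small enough to make it a contraction. Weakly monotone games are well posed for every $T$ \cite{Ah,ARY}, but that iteration can diverge (Section~\ref{sec:ex}). We ask whether averaging best responses can give \eqref{eq:MH} on every horizon.

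\medskip\noindent{\bf Contribution.} It can, if the weights are chosen so that the averaged control is an equilibrium among the averages of past responses. Our main result, Theorem~\ref{thm:main}, improves \eqref{eq:MH} in four respects.

1. The horizon and the strength of the interaction in the costs are arbitrary.

2. A response need only achieve a fraction $\theta>0$ of the best possible reduction in cost. This leaves no residual error.

3. Nothing is assumed about the truncation errors of the iterates. The bound contains only the best approximation error $\delta_M$ of the equilibrium at depth $M$, and $\delta_M\to0$.

4. The controls may be constrained and may enter both volatilities.

\noindent Theorem~\ref{thm:reg} gives a faster rate for regularized responses, and Section~\ref{sec:ex} gives lower bounds for both algorithms.

We take the dynamics to be affine and independent of the measure. Proposition~\ref{prop:dyn} allows measure dependence under a smallness condition that includes short horizons. The hypotheses of \cite{MH} permit more general dynamics, but we show that equilibria are then not always unique.

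\medskip\noindent{\bf Related Literature.} Fictitious play is known to converge in potential MFGs \cite{CH} and, in finite models with common noise, under Lasry--Lions monotonicity \cite{Pe}. Meynard \cite{Me2} averages controls, as we do. He proves convergence in a relaxed sense for potential games with common noise, and leaves open whether weak (displacement) monotonicity suffices. We show that it does for adaptive weights. Hu, Jin, Lauri\`ere and Zhang \cite{HJLZ} extend the signature method to general measure dependence; their convergence analysis concerns decoupled forward-backward systems.

The closest result for arbitrary horizons is Meynard's \cite{Me1}. He writes a displacement monotone game as a strongly monotone variational inequality on controls, a formulation that we adopt, and proves that the extragradient iteration converges geometrically. His setting includes interaction through controls, which we do not treat. His iteration takes gradient steps, and does not involve best responses or signatures.

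Solving a game restricted to past responses is the idea of simplicial decomposition \cite{LH}, the double oracle method \cite{MGB} and mean-field PSRO \cite{Mu}. A rate is difficult to obtain here because there is no potential to decrease. For nested linear Galerkin spaces, the analogous difficulty is resolved by the quasi-orthogonality theorems of Feischl \cite{Fe} and Feischl and Niederkofler \cite{FN}. We need nested convex hulls and inexact solutions, and give a direct counting argument. It tests a triangular sign pattern against the Hilbert matrix, a device that goes back to Kwapie\'n and Pe\l czy\'nski \cite{KP}. The regularized variant adapts the optimistic methods of \cite{MT,JM}. The lower bounds use the classical reduction to polynomial approximation \cite{DTT,IAGM}.

\section{Weakly Monotone Games with Common Noise}

Let the initial state $X_0\in L^2(\Omega;\RR^d)$, the idiosyncratic Brownian motion $W$ and the $n_0$-dimensional common Brownian motion $B$ be independent. They generate the augmented filtration $(\mc F_t)$, and $B$ generates $(\mc F^B_t)$. Let $\mc H$ be the Hilbert space of progressively measurable $\RR^{d'}$-valued processes with $\|\alpha\|^2=\EE\int_0^T|\alpha_t|^2\ud t<\infty$. The set $U\subset\mc H$ of admissible controls consists of those with values in a given nonempty closed convex set.

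A \emph{flow} is a measurable, $\mc F^B$-adapted, $\mc P^2(\RR^d)$-valued process whose expected second moment is bounded in $t$. We compare flows by
\[
D^2(\mu,\nu)=\sup_{t\le T}\EE[\mc W_2^2(\mu_t,\nu_t)].
\]
Given a flow $\mu$, an agent minimizes over $U$ the cost
\begin{align*}
J(\alpha;\mu)&=\EE\Big[\int_0^T\big(f^0(t,X^\alpha_t,\alpha_t)+f^1(t,X^\alpha_t,\mu_t)\big)\ud t+g(X^\alpha_T,\mu_T)\Big],\\
\ud X^\alpha_t&=b(t,X^\alpha_t,\alpha_t)\ud t+\sigma(t,X^\alpha_t,\alpha_t)\ud W_t+\sigma^0(t,X^\alpha_t,\alpha_t)\ud B_t,\qquad X^\alpha_0=X_0.
\end{align*}

\begin{defn}
A pair $(\alpha^*,\mu^*)$ is an equilibrium if $\alpha^*$ minimizes $J(\cdot;\mu^*)$ and $\mu^*_t=\mc L(X^{\alpha^*}_t|\mc F^B_t)$ for every $t$.
\end{defn}

\begin{assump}\label{as}
The data are deterministic and measurable, and the following hold for some $K,c>0$.
\begin{itemize}
\item[\bf A1.] The functions $b,\sigma,\sigma^0$ are affine in $(x,\alpha)$, with coefficients bounded by $K$.
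\item[\bf A2.] The functions $f^0,f^1,g$ are convex and differentiable in $(x,\alpha)$, and $f^0-c|\alpha|^2/2$ is convex in $\alpha$. Their gradients are $K$-Lipschitz in $(x,\alpha)$ and in $\mu$ for $\mc W_2$, and are bounded by $K$ at $(0,0,\delta_0)$. Also $|f^0(t,0,0)|+|f^1(t,0,\mu)|+|g(0,\mu)|\le K(1+\int|y|^2\mu(\mathrm dy))$.
\item[\bf A3.] (Weak monotonicity) For $h=g$ and $h=f^1(t,\cdot,\cdot)$, and every coupling $\pi$ of $\mu,\mu'\in\mc P^2(\RR^d)$,
\[
\int\big(\partial_xh(x,\mu)-\partial_xh(x',\mu')\big)\cdot(x-x')\,\pi(\mathrm dx,\mathrm dx')\ge0 .
\]
\end{itemize}
\end{assump}

Conditions A2 and A3 correspond to the cost hypotheses of \cite[Assumption C.1]{MH}, with monotonicity imposed on the coupling term $f^1$. We write $F(\alpha,\mu)\in\mc H$ for the gradient of $J(\cdot;\mu)$ at $\alpha$. With $Y^h=X^{\alpha+h}-X^\alpha$, which is linear in $h$ and does not depend on $\alpha$,
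\begin{equation}\label{eq:F}
\ip{F(\alpha,\mu)}h=\EE\Big[\int_0^T\big(\nabla f^0(t,X^\alpha_t,\alpha_t)\cdot(Y^h_t,h_t)+\partial_xf^1(t,X^\alpha_t,\mu_t)\cdot Y^h_t\big)\ud t+\partial_xg(X^\alpha_T,\mu_T)\cdot Y^h_T\Big].
\end{equation}

\section{Signatures and Monotonicity}

Let $S^M(\hat B_{0:t})$ collect the iterated Stratonovich integrals of $\hat B_s=(s,B_s)$ over $[0,t]$ of order at most $M$, and let $\mc G^M_t$ be the $\sigma$-field that it generates. We also allow $M=\infty$, with $\mc G^\infty_t=\mc F^B_t$. Following \cite{MH}, we condition on the truncated signature:
\[
\mu^M[\alpha]_t=\mc L(X^\alpha_t|\mc G^M_t),\qquad F^M(\alpha)=F(\alpha,\mu^M[\alpha]).
\]
Conditional laws are taken jointly measurable in $(t,\omega)$. The family $(\mc G^M_t)_t$ need not be a filtration, but conditioning on it preserves monotonicity.

\begin{lem}\label{lem:op}
Under Assumption~\ref{as}, there are $\lambda,\kappa,K_1>0$ and $L\ge1$, depending only on $K,c,T$, such that for every $1\le M\le\infty$ and all flows $\mu,\nu$:
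\begin{itemize}
\item[(a)] $F(\cdot,\mu)$ and $F^M$ are $\lambda$-strongly monotone and $\lambda L$-Lipschitz on $\mc H$;
\item[(b)] $D(\mu^M[\alpha],\mu^M[\alpha'])\le\kappa\|\alpha-\alpha'\|$ and $\|F(\alpha,\mu)-F(\alpha,\nu)\|\le K_1D(\mu,\nu)$.
\end{itemize}
\end{lem}

A strongly monotone Lipschitz variational inequality on a closed convex set has exactly one solution. Hence there is a unique $\alpha^M\in U$ with
\begin{equation}\label{eq:VI}
\ip{F^M(\alpha^M)}{\alpha-\alpha^M}\ge0\qquad\text{for all }\alpha\in U.
\end{equation}
For $M=\infty$ this is the equilibrium condition. The game therefore has the unique equilibrium $\alpha^*=\alpha^\infty$, $\mu^*=\mu^\infty[\alpha^*]$.

\section{The Reweighted Algorithm}

\subsection{Approximating the Equilibrium with Signatures}

The best accuracy available at depth $M$ is
\[
\delta_M=\sup_{t\le T}\ \inf\big\{\EE[\mc W_2^2(\nu,\mu^*_t)]:\ \nu\text{ is a }\mc G^M_t\text{-measurable random measure}\big\}.
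\]

\begin{prop}\label{prop:sig}
Under Assumption~\ref{as}:
\begin{itemize}
\item[(a)] $D(\mu^M[\alpha^*],\mu^*)\le2\sqrt{\delta_M}$ and $\|\alpha^M-\alpha^*\|\le2K_1\sqrt{\delta_M}/\lambda$.
\item[(b)] $\delta_M\to0=\delta_\infty$ as $M\to\infty$.
\item[(c)] Suppose that $\sigma^0$ is constant and $\alpha^*_t=\phi(t,X^{\alpha^*}_t,\mu^*_t)$, where, uniformly in $t$, $\phi$ is Lipschitz in $(x,\mu)$ and bounded at $(0,\delta_0)$. Then $\delta_M=O(1/M)$.
\end{itemize}
\end{prop}

\subsection{Algorithm and Convergence}

Fix a depth $M$, a fraction $\theta\in(0,1]$, a tolerance $\eps\ge0$ and $\alpha^{(0)}\in U$.

\medskip\noindent{\bf Algorithm 1.} For $n=0,1,\dots$, perform two steps.

\emph{Averaging.} Choose deterministic convex weights $w_0,\dots,w_n$ and a flow $\tilde\mu^{(n)}$ such that $\bar\alpha^{(n)}=\sum_jw_j\alpha^{(j)}$ satisfies
\begin{equation}\label{eq:avg}
D^2(\tilde\mu^{(n)},\mu^M[\bar\alpha^{(n)}])\le\eps,\qquad
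\ip{F(\bar\alpha^{(n)},\tilde\mu^{(n)})}{\bar\alpha^{(n)}-\alpha^{(j)}}\le\eps\quad(0\le j\le n).
\end{equation}

\emph{Response.} With $J_n=J(\cdot;\tilde\mu^{(n)})$, choose $\alpha^{(n+1)}\in U$ such that
\begin{equation}\label{eq:resp}
J_n(\bar\alpha^{(n)})-J_n(\alpha^{(n+1)})\ge\theta\big(J_n(\bar\alpha^{(n)})-\min_UJ_n\big)-\eps .
\end{equation}

The averaging step is feasible even for $\eps=0$: solve the variational inequality for $F^M$ on the convex hull of $\alpha^{(0)},\dots,\alpha^{(n)}$. This is a monotone problem in $n+1$ real variables. By \eqref{eq:F} and the identity $X^{\bar\alpha^{(n)}}=\sum_jw_jX^{\alpha^{(j)}}$, it involves only stored paths and the conditional law of their average. The algorithm has no step size and does not use $\lambda$ or $L$.

Suppose that the costs depend on $\mu$ only through its mean. The fitted conditional mean of the average can then be taken to be the average of the fitted conditional means, and its error is at most the largest of theirs. Each round needs one control problem and one regression, and the regression coefficients are averaged. In this case Algorithm~1 is Sig-DFP with different weights.

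We measure the initial error by
\[
E_0=\|\alpha^{(0)}-\alpha^*\|^2+\ip{F(\alpha^*,\mu^*)}{\alpha^{(0)}-\alpha^*}.
\]
The second term is nonnegative, and vanishes when there are no constraints.

\begin{thm}[Convergence on every horizon]\label{thm:main}
Let Assumption~\ref{as} hold, and let $T>0$ and $1\le M\le\infty$ be arbitrary. Every run of Algorithm~1 satisfies, for all $n\ge0$,
\begin{equation}\label{eq:main}
D^2(\tilde\mu^{(n)},\mu^*)+\|\bar\alpha^{(n)}-\alpha^*\|^2+\|\alpha^{(n+1)}-\alpha^*\|^2\le C\big(q^nE_0+\delta_M+\eps\big).
\end{equation}
Here $q=4^{-1/N}<1$ with $N=\exp(1007L^4/\theta)$, and $C$ depends only on $K,c,T,\theta$. If $\alpha^{(0)}$ is the best response to a flow $\mu^{(0)}$, then $E_0\le CD^2(\mu^{(0)},\mu^*)$.
\end{thm}

For $M=\infty$, the tolerance $\eps$ bounds the whole error in the conditional law, and \eqref{eq:main} is the estimate \eqref{eq:MH} on an arbitrary horizon. For finite $M$, it bounds only the error in fitting the law given the truncated signature. This includes the bias of a restricted model such as linear regression. If $\eps=0$, then $\tilde\mu^{(n)}_t$ is $\mc G^M_t$-measurable, and so
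\[
\delta_M\le\liminf_nD^2(\tilde\mu^{(n)},\mu^*)\le\limsup_nD^2(\tilde\mu^{(n)},\mu^*)\le C\delta_M .
\]
Thus the dependence on $M$ is optimal for each individual game.

\subsection{Regularized Responses}

The factor $q$ above is very close to one. A much better factor is available if the agent's cost may be modified. Let $\Lambda>0$ satisfy
\[
\|F(\alpha,\mu^M[\beta])-F(\alpha,\mu^M[\beta'])\|\le\Lambda\|\beta-\beta'\|
\]
for all $\alpha,\beta,\beta'$; for example, $\Lambda=K_1\kappa$. Put $q_*=\Lambda/(\lambda+\Lambda)$.

\medskip\noindent{\bf Algorithm 2.} At round $n$, choose a flow with $D^2(\tilde\mu^{(n)},\mu^M[\alpha^{(n)}])\le\eps$. With $\tilde\mu^{(-1)}=\tilde\mu^{(0)}$, let $\alpha^{(n+1)}$ minimize over $U$, to within $\eps$,
\begin{equation}\label{eq:reg}
J(\alpha;\tilde\mu^{(n)})+\Lambda\|\alpha-\alpha^{(n)}\|^2+q_*\ip{F(\alpha^{(n)},\tilde\mu^{(n)})-F(\alpha^{(n)},\tilde\mu^{(n-1)})}{\alpha}.
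\end{equation}
By \eqref{eq:F}, the last term is a cost that is affine in the state. Hence \eqref{eq:reg} is again a standard control problem.

\begin{thm}[Regularized responses]\label{thm:reg}
Under Assumption~\ref{as}, Algorithm~2 satisfies
\[
D^2(\tilde\mu^{(n)},\mu^*)+\|\alpha^{(n)}-\alpha^*\|^2\le C\big(q_*^n\|\alpha^{(0)}-\alpha^*\|^2+\delta_M+\eps\big),
\]
where $C$ depends only on $K,c,T,\Lambda$.
\end{thm}

Both theorems hold with any $\lambda$ and $L$ for which Lemma~\ref{lem:op}(a) is true. Lemma~\ref{lem:op} and Proposition~\ref{prop:sig} are proved in Appendix~\ref{app:sig}, and the theorems in Appendix~\ref{app:main}.

\section{Examples}\label{sec:ex}

The first two examples limit what any choice of weights can achieve. Let $U=\mc H$, let $\Phi(\alpha)$ be the best response to $\mu^\infty[\alpha]$, and define
\[
V_0=\{0\},\qquad V_{n+1}=V_n+\operatorname{span}_\RR\Phi(V_n).
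\]
A method that starts at $0$ and combines exact best responses with real weights lies in $V_n$ after $n$ rounds. The weights may be signed and may depend on the game. Both examples have $K=c=\lambda=1$, $f^0=|\alpha|^2/2$ and $f^1=0$, and one can take $L=1+2T$ and $\Lambda=T$. The propositions of this section are proved in Appendix~\ref{app:ex}.

\medskip\noindent{\bf A Linear-Quadratic Game.} Identify $\RR^2$ with $\mathbb C$. Let $X_0=0$, $\mathrm dX=\alpha\ud t+\mathrm dW+\mathrm dB$, and $g(x,\mu)=x\cdot(\mathrm i\int y\,\mu(\mathrm dy))$, where the dot is the real inner product. Condition A3 holds with equality, and $q_*=T/(1+T)$.

\begin{prop}\label{prop:LQ}
For every $T>0$ there is $c_T>0$ such that $\|\alpha-\alpha^*\|^2\ge c_Tq_*^{3n}$ for all $n$ and all $\alpha\in V_n$. If $T>1$, the unaveraged iterates $\Phi^n(0)$ diverge.
\end{prop}

So geometric convergence is the best possible, even for one fixed game. Here $F(\alpha,\mu^\infty[\beta])=\alpha-\Phi(\beta)$, so the exact iterates of Algorithm~2 from $0$ also lie in $V_n$. Its guarantee is therefore asymptotically optimal among such methods up to a factor of three in the number of rounds. The obstruction is due to the common noise: without $B$, and from any deterministic $X_0$, best responses are constants in $\RR^2$ and $\alpha^*\in V_2$.

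\medskip\noindent{\bf A Nonlinear Game on a Long Horizon.} With unmodified best responses, no choice of weights gives a dimension-free bound that is polynomial in $T$.

\begin{prop}\label{prop:exp}
There are absolute constants $c_0,T_0>0$ with the following property. For each $T\ge T_0$, there is a game satisfying Assumption~\ref{as}, with $X_0=0$, $\mathrm dX=\alpha\ud t$ and dimension depending on $T$, such that
\[
\|\alpha-\alpha^*\|\ge\tfrac12\|\alpha^*\|>0\qquad\text{for all }\alpha\in V_n,\quad n\le\exp(c_0T^{1/8}).
\]
\end{prop}

In these games Lemma~\ref{lem:key} shows that Algorithm~1, run exactly, halves the error within $\exp(CT^4)$ rounds. We do not know the optimal power of $T$.

\medskip\noindent{\bf Games with More General Dynamics.} Add to $(b,\sigma,\sigma^0)$ a term $\beta(t,\mu_t)$ that is $K_\beta$-Lipschitz in $\mu$, normalized so that $\beta(t,\delta_0)=0$. The state of a response now depends on the flow that it responds to, so we record this term along with the control. For a parameter $\tau\in(0,1]$ and a pair $u=(\alpha,\gamma)$, let $X^u$ and $J(u;\mu)$ be the state and cost with $\beta$ replaced by $\tau\gamma$. Here $\gamma$ is any square-integrable progressively measurable process. Put
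\[
F(u,\mu)=\big(\nabla_\alpha J(u;\mu),\ \gamma-\beta(\cdot,\mu)/\tau\big).
\]
The exact response to $\mu$ is the pair formed by the optimal control and $\beta(\cdot,\mu)/\tau$.

\begin{prop}\label{prop:dyn}
For every $\bar T$ there is $\tau=\tau(K,c,\bar T)>0$ such that the following holds. If $T\le\bar T$ and $K_\beta\sqrt T\le\tau^2$, the equilibrium is unique, and Theorem~\ref{thm:main} holds for Algorithm~1 run on pairs with exact responses, with $\theta=1/(5L)$.
\end{prop}

This covers the short horizons treated in \cite{MH} when the volatilities are affine in $x$. Neither smallness nor affinity can simply be omitted. Take $d=2$, $X_0=0$, a scalar control and running cost $\alpha^2/2$.

First let $\mathrm dX^1=\alpha\ud t$, $\mathrm dX^2=-\chi(\EE X^1_t)\ud t$ and $g=(x^1+x^2)^2/2$, where $\chi$ is the projection on $[-1,1]$. A small constant control $a$ is an equilibrium exactly when $a(1+T-T^2/2)=0$. At $T=1+\sqrt3$ there is a continuum of equilibria.

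Next let $\mathrm dX^1=\alpha\ud t$, $\mathrm dX^2=(1-|X^1|)\ud W$ and $g=|x^2|^2$. The cost equals $\EE\int_0^T(\alpha_t^2/2+(1-|X^1_t|)^2)\ud t$, which has a deterministic minimizer by the direct method. Small nonzero constants do better than $0$, and the cost is even. Uniqueness therefore fails for every $T>0$.

\section{Conclusion}

With adaptive weights, signatured fictitious play converges geometrically in weakly monotone games on every horizon, to within a constant of the best accuracy that the signature depth allows. Our estimates count rounds. They do not bound the cost of meeting the tolerance $\eps$ by sampling, time discretization and network training, and they do not cover the uniform weights $1/n$.

\appendix

\section{Proofs of Lemma~\ref{lem:op} and Proposition~\ref{prop:sig}}\label{app:sig}

\begin{proof}[Proof of Lemma~\ref{lem:op}]
Write $\Delta$ for the difference of the quantities associated with two controls. By A1, It\^o's formula and Gronwall's lemma, there is $\kappa=\kappa(K,T)$ with
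\begin{equation}\label{eq:state}
\EE|\Delta X_t|^2\le\kappa^2\varphi(t),\qquad\varphi(t)=\EE\int_0^t|\Delta\alpha_s|^2\ud s .
\end{equation}
The conditional law of $(X^\alpha_t,X^{\alpha'}_t)$ given $\mc G^M_t$ couples $\mu^M[\alpha]_t$ and $\mu^M[\alpha']_t$. This gives the first bound in (b). The second, with $K_1=K\kappa(1+T)$, and the Lipschitz bounds in (a) follow from \eqref{eq:F}, A2 and the Cauchy--Schwarz inequality.

Now compute $\ip{\Delta F}{\Delta\alpha}$ from \eqref{eq:F}. The contributions of $f^1$ and $g$ are nonnegative. For $F(\cdot,\mu)$ this follows from convexity, and for $F^M$ from A3 applied to the conditional coupling above. In both cases,
\[
\ip{\Delta F}{\Delta\alpha}\ge Q:=\EE\int_0^T\Delta\nabla f^0\cdot(\Delta X_t,\Delta\alpha_t)\ud t .
\]
Since $f^0$ is convex with a $K$-Lipschitz gradient, $|\Delta\nabla f^0|^2\le K\,\Delta\nabla f^0\cdot(\Delta X_t,\Delta\alpha_t)$. Strong convexity in $\alpha$ gives $c|\Delta\alpha_t|\le|\Delta\nabla f^0|+K|\Delta X_t|$. Hence
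\[
c^2\varphi(t)\le2KQ+2K^2\kappa^2\int_0^t\varphi(s)\ud s,
\]
and Gronwall's lemma yields $Q\ge\lambda\|\Delta\alpha\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sig}]
(a) We have $\mu^M[\alpha^*]_t=\EE[\mu^*_t|\mc G^M_t]$. If $\nu$ is $\mc G^M_t$-measurable, conditional averaging of an optimal coupling of $\nu$ and $\mu^*_t$ gives $\EE[\mc W_2^2(\nu,\mu^M[\alpha^*]_t)]\le\EE[\mc W_2^2(\nu,\mu^*_t)]$. The triangle inequality proves the first claim. For the second, use \eqref{eq:VI} at depths $M$ and $\infty$:
\[
\lambda\|\alpha^*-\alpha^M\|^2\le\ip{F^M(\alpha^*)}{\alpha^*-\alpha^M}
\le\ip{F^M(\alpha^*)-F^\infty(\alpha^*)}{\alpha^*-\alpha^M}\le2K_1\sqrt{\delta_M}\,\|\alpha^*-\alpha^M\|.
\]

(b) Write $X^*=X^{\alpha^*}$ and $\mc I=\sigma(X_0,W)$. Let $\mc K^M_t$ be generated by $\int_0^ts^k\ud B_s$, $0\le k<M$. These are multiples of signature coordinates, so $\mc K^M_t\subset\mc G^M_t$. If $Y$ is $\mc I\vee\mc K^M_t$-measurable, then $\mc L(Y|\mc F^B_t)$ is $\mc K^M_t$-measurable by independence. Hence the infimum defining $\delta_M$ at time $t$ is at most $\EE|X^*_t-Y|^2$.

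Let $P_t$ and $P^M_t$ be the conditional expectations given $\mc I\vee\mc F^B_t$ and $\mc I\vee\mc K^M_t$. Consider $Z=Z_0\exp(\mathrm i\int_0^Th\cdot\mathrm dB)$, with $Z_0$ bounded and $\mc I$-measurable and $h$ a polynomial. Once $M>\deg h$, we have $P_tZ=P^M_tZ$ for all $t$. Such variables span a dense subspace of the complex space $L^2(\mc F_T)$, and $\|P_t-P^M_t\|\le1$. Therefore $\sup_t\|(P_t-P^M_t)Z\|_{L^2}\to0$ uniformly for $Z$ in compact sets. The set $\{X^*_t:t\le T\}$ is compact in $L^2$, and $P_tX^*_t=X^*_t$. Taking $Y=P^M_tX^*_t$ proves (b).

(c) We use the polynomial approximation of \cite{FLO}. Fix $t>0$, let $(p_k)$ be the orthonormal Legendre polynomials on $[0,t]$, and set
\[
B^M_s=\sum_{k<M}\int_0^sp_k(r)\ud r\int_0^tp_k(r)\ud B_r .
\]
This path is $\mc K^M_t$-measurable, $B^M_t=B_t$, and
\[
\int_0^t\EE|B_s-B^M_s|^2\ud s=\sum_{k\ge M}\frac{n_0t^2}{2(2k-1)(2k+3)}\le\frac{n_0t^2}{6M}.
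\]
For each realization of $B^M$, let $Y$ solve on $[0,t]$ the Lipschitz McKean--Vlasov equation with feedback $\phi$ and with $\sigma^0B^M$ in place of $\sigma^0B$. The measure arguments of $X^*$ and $Y$ are their conditional laws given $\mc F^B_T$, and $W$ is a Brownian motion conditionally on $\mc F^B_T$. Thus
\[
\EE|X^*_s-Y_s|^2\le C\,\EE|B_s-B^M_s|^2+C\int_0^s\EE|X^*_r-Y_r|^2\ud r .
\]
Gronwall's lemma and $B^M_t=B_t$ give $\EE|X^*_t-Y_t|^2\le C/M$, uniformly in $t$. Since $Y_t$ is $\mc I\vee\mc K^M_t$-measurable, (c) follows.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and \ref{thm:reg}}\label{app:main}

We use Hilbert's inequality \cite{HLP}: for finite real sequences,
\begin{equation}\label{eq:Hil}
\Big|\sum_{j\ne k}\frac{y_jz_k}{k-j}\Big|\le\pi\Big(\sum_j|y_j|^2\Big)^{1/2}\Big(\sum_k|z_k|^2\Big)^{1/2}.
\end{equation}
Summing over coordinates extends it to vectors in a Hilbert space, with $\ip{y_j}{z_k}$ in the numerator.

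The errors of Algorithm~1 need not decrease. The next lemma shows instead that they visit each dyadic interval a bounded number of times.

\begin{lem}\label{lem:key}
Let $U$ be a closed convex subset of a real Hilbert space, and let $\mc A$ be $1$-strongly monotone and $L$-Lipschitz on $U$, with $L\ge1$. Let $u^\circ\in U$ satisfy $\ip{\mc A(u^\circ)}{z-u^\circ}\ge0$ for all $z\in U$. Let $\theta\in(0,1]$ and $\zeta\ge0$. Suppose that points $u_n,x_n\in U$ and vectors $F_n$ satisfy
\begin{itemize}
\item[(i)] $\|F_n-\mc A(u_n)\|\le\zeta$;
\item[(ii)] $\ip{F_k}{u_k-z}\le\zeta^2$ whenever $j<k$ and $z\in\{u_j,x_j\}$;
\item[(iii)] for every $z\in U$,
\[
\ip{F_n}{u_n-x_n}-\tfrac12\|u_n-x_n\|^2\ge\theta\big(\ip{F_n}{u_n-z}-\tfrac L2\|u_n-z\|^2\big)-\zeta^2 .
\]
\end{itemize}
Define $e_n\ge0$ by $e_n^2=\|u_n-u^\circ\|^2+\ip{\mc A(u^\circ)}{u_n-u^\circ}$, and let $N=\exp(1007L^4/\theta)$. Then
\[
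e_n\le8L^2\,2^{-n/N}e_0+28L^{5/2}\theta^{-1/2}\zeta,\qquad\|x_n-u_n\|\le3(Le_n+\zeta).
\]
\end{lem}

\begin{proof}
Translate so that $u^\circ=0$. The linear form $\ell=\ip{\mc A(0)}{\cdot}$ is nonnegative on $U$. With $G_n=F_n-\mc A(0)$, condition (i) gives
\begin{equation}\label{eq:basic}
\|G_n\|\le Le_n+\zeta,\qquad\ip{F_n}{u_n}\ge e_n^2-\zeta e_n .
\end{equation}

\emph{Step 1: later errors are controlled by earlier ones.} For $j<k$, (ii) and \eqref{eq:basic} imply
\[
e_k^2-\zeta e_k\le\ip{G_k}{u_j}+\ell(u_j)+\zeta^2\le(Le_k+\zeta)e_j+e_j^2+\zeta^2 .
\]
With $s=Le_j+\zeta$, this gives $e_k^2\le se_k+s^2$. Hence
\begin{equation}\label{eq:rebound}
e_k\le2(Le_j+\zeta)\qquad(j\le k).
\end{equation}

\emph{Step 2: a triangular sign pattern.} Put $a_{jk}=\ip{F_j}{u_j-u_k}$. Fix $j<k$, and let $r=\|u_j-u_k\|$ and $b=\zeta^2-a_{kj}$. By (ii), $b\ge0$. By (i) and strong monotonicity,
\[
a_{jk}+a_{kj}=\ip{F_j-F_k}{u_j-u_k}\ge r^2-2\zeta r\ge r^2/2-2\zeta^2 .
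\]
Therefore
\begin{equation}\label{eq:anti}
a_{jk}-a_{kj}\ge r^2/2+2b-4\zeta^2 .
\end{equation}
Let $v=u_j-x_j$. Condition (ii) with $z=x_j$ gives $\ip{F_k}v\le b$. Since $\|F_j-F_k\|\le Lr+2\zeta$,
\[
\ip{F_j}v-\tfrac12\|v\|^2\le b+\tfrac12\|F_j-F_k\|^2\le b+L^2r^2+4\zeta^2 .
\]
On the other hand, take $z=(1-1/L)u_j\in U$ in (iii). By \eqref{eq:basic} and $\zeta e_j\le e_j^2/4+\zeta^2$,
\[
\ip{F_j}v-\tfrac12\|v\|^2\ge\frac\theta L\Big(\frac{e_j^2}2-\zeta e_j\Big)-\zeta^2\ge\frac{\theta e_j^2}{4L}-2\zeta^2 .
\]
These two bounds give $\theta e_j^2/(4L)\le2L^2(r^2/2+2b)+6\zeta^2$. Combining this with \eqref{eq:anti}, we obtain
\begin{equation}\label{eq:sign}
a_{jk}-a_{kj}\ge2\gamma e_j^2-7\zeta^2\quad(j<k),\qquad\gamma:=\frac\theta{16L^3}.
\end{equation}

\emph{Step 3: counting.} Let $\rho>0$ satisfy $\gamma\rho^2\ge7\zeta^2$; in particular $\zeta\le\rho$. We claim that at most $N$ indices satisfy $\rho<e_j\le2\rho$. Take $p$ such indices and relabel them $1,\dots,p$ in increasing order. Since \eqref{eq:sign} holds for every pair,
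\[
S:=\sum_{j\ne k}\frac{a_{jk}}{k-j}=\sum_{j<k}\frac{a_{jk}-a_{kj}}{k-j}
\ge\gamma\rho^2\sum_{l=1}^{p-1}\frac{p-l}l\ge\gamma\rho^2p(\log p-1).
\]
For an upper bound, write
\[
a_{jk}=\big(\ip{G_j}{u_j}+\ell(u_j)\big)\cdot1-\ip{G_j}{u_k}-1\cdot\ell(u_k).
\]
Here $\|G_j\|\le3L\rho$, $\|u_j\|\le2\rho$ and $0\le\ell(u_j)\le4\rho^2$. Applying \eqref{eq:Hil} to each of the three terms gives $S\le\pi p(10+6+4)L\rho^2$. Hence
\[
\log p\le1+20\pi L/\gamma=1+320\pi L^4/\theta\le\log N .
\]

\emph{Step 4: conclusion.} By \eqref{eq:rebound}, every $e_j$ is at most $R=2(Le_0+\zeta)$. We may assume $R>0$. Let $i=\lfloor n/N\rfloor$ and $\rho=\max(2^{-i}R,\zeta\sqrt{7/\gamma})$. The intervals $(2^l\rho,2^{l+1}\rho]$, $0\le l<i$, cover $(\rho,R]$. By Step 3 they contain $e_j$ for at most $iN\le n$ indices. So $e_j\le\rho$ for some $j\in\{0,\dots,n\}$, and \eqref{eq:rebound} gives
\[
e_n\le2(L\rho+\zeta)\le8L^22^{-n/N}e_0+\big(4L+2L\sqrt{112L^3/\theta}+2\big)\zeta .
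\]
This proves the first estimate. For the second, take $z=u_n$ in (iii), and put $v=u_n-x_n$ and $s=Le_n+\zeta$. Since $\ell(x_n)\ge0$,
\[
\tfrac12\|v\|^2\le\ip{G_n}v+\ell(u_n)+\zeta^2\le s\|v\|+s^2,
\]
so $\|v\|\le3s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:key} with
\[
\mc A=F^M/\lambda,\quad u^\circ=\alpha^M,\quad u_n=\bar\alpha^{(n)},\quad x_n=\alpha^{(n+1)},\quad F_n=F(u_n,\tilde\mu^{(n)})/\lambda,
\]
and $\zeta^2=\eps\max(K_1^2/\lambda^2,1/\lambda)$. Condition (i) follows from \eqref{eq:avg} and Lemma~\ref{lem:op}(b). Condition (ii) follows from \eqref{eq:avg}, because $u_j$ and $x_j$ lie in the convex hull of $\alpha^{(0)},\dots,\alpha^{(k)}$ when $j<k$. By Lemma~\ref{lem:op}(a),
\[
\ip{F_n}{u_n-z}-\tfrac L2\|u_n-z\|^2\le\frac{J_n(u_n)-J_n(z)}\lambda\le\ip{F_n}{u_n-z}-\tfrac12\|u_n-z\|^2
\]
for every $z$, so \eqref{eq:resp} implies (iii). We conclude that
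\begin{equation}\label{eq:toM}
\|\bar\alpha^{(n)}-\alpha^M\|^2+\|\alpha^{(n+1)}-\alpha^M\|^2\le C(q^ne_0^2+\eps).
\end{equation}

Let $F^*=F(\alpha^*,\mu^*)$. By Lemma~\ref{lem:op} and Proposition~\ref{prop:sig}(a), both $\|\alpha^M-\alpha^*\|$ and $\|F^M(\alpha^M)-F^*\|$ are at most $C\sqrt{\delta_M}$. Since $\ip{F^*}{\alpha^*-\alpha^M}\le0$,
\[
\ip{F^M(\alpha^M)}{\alpha^{(0)}-\alpha^M}\le C\sqrt{\delta_M}\,\|\alpha^{(0)}-\alpha^M\|+\ip{F^*}{\alpha^{(0)}-\alpha^*}.
\]
Thus $e_0^2\le C(E_0+\delta_M)$, and \eqref{eq:toM} bounds the two control terms in \eqref{eq:main}. For the flow, pass through $\mu^M[\bar\alpha^{(n)}]$ and $\mu^M[\alpha^*]$:
\begin{equation}\label{eq:flow}
D(\tilde\mu^{(n)},\mu^*)\le\sqrt\eps+\kappa\|\bar\alpha^{(n)}-\alpha^*\|+2\sqrt{\delta_M}.
\end{equation}

Finally, let $\alpha^{(0)}$ be the best response to $\mu^{(0)}$, and put $h=\alpha^{(0)}-\alpha^*$. Then $\ip{F(\alpha^{(0)},\mu^{(0)})}h\le0$, so
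\[
\lambda\|h\|^2+\ip{F^*}h\le\ip{F(\alpha^{(0)},\mu^*)}h\le K_1D(\mu^{(0)},\mu^*)\|h\|.
\]
Both terms on the left are nonnegative, and the bound on $E_0$ follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Let $u_{n+1}$ be the exact minimizer of \eqref{eq:reg}, and let $u_{-1}=u_0=\alpha^{(0)}$. Strong convexity gives $\|u_n-\alpha^{(n)}\|^2\le2\eps/\lambda$. Put
\[
z_n=u_n-\alpha^M,\qquad s_n=\|u_n-u_{n-1}\|,\qquad h_n=F^M(u_n)-F(u_n,\mu^M[u_{n-1}]),
\]
so that $\|h_n\|\le\Lambda s_n$. By Lemma~\ref{lem:op}, the gradient of \eqref{eq:reg} at $u_{n+1}$ equals
\[
F^M(u_{n+1})-h_{n+1}+q_*h_n+2\Lambda(u_{n+1}-u_n)-\xi_n,\qquad\text{where }\|\xi_n\|\le C\sqrt\eps .
\]
Its inner product with $z_{n+1}$ is nonpositive by optimality. Also $\ip{F^M(u_{n+1})}{z_{n+1}}\ge\lambda\|z_{n+1}\|^2$ by \eqref{eq:VI}. Hence
\begin{align*}
\lambda\|z_{n+1}\|^2\le{}&\ip{h_{n+1}}{z_{n+1}}-q_*\ip{h_n}{z_n}+\tfrac12q_*\Lambda(s_n^2+s_{n+1}^2)\\
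&-\Lambda\big(\|z_{n+1}\|^2-\|z_n\|^2+s_{n+1}^2\big)+\|\xi_n\|\|z_{n+1}\|.
\end{align*}
Define $\Psi_n=(\lambda+\Lambda)\|z_n\|^2-\ip{h_n}{z_n}+\Lambda s_n^2/2$, and note that $\Psi_n\ge\lambda\|z_n\|^2$. Since $q_*(\lambda+\Lambda)=\Lambda$ and $q_*\le1$, we get $\Psi_{n+1}\le q_*\Psi_n+C\sqrt{\eps\Psi_{n+1}}$. Thus $\sqrt{\Psi_{n+1}}\le\sqrt{q_*\Psi_n}+C\sqrt\eps$, and iteration gives $\|z_n\|^2\le C(q_*^n\|z_0\|^2+\eps)$. Proposition~\ref{prop:sig}(a) and the triangle inequality in \eqref{eq:flow} complete the proof.
\end{proof}

\section{Proofs for the Examples}\label{app:ex}

\begin{proof}[Proof of Proposition~\ref{prop:LQ}]
Represent a control $\alpha_t=\int_0^tk(T-s)\ud B_s$ by its complex kernel $k$, so that $\|\alpha\|^2=2\int_0^Ty|k(y)|^2\ud y$. Its terminal conditional mean is $m_T=\int_0^T(1+(T-s)k(T-s))\ud B_s$, and $\Phi(\alpha)_t=-\mathrm i\,\EE[m_T|\mc F_t]$. So $\Phi$ maps $k$ to $-\mathrm i(1+yk)$, and has the fixed point $k^*=-\mathrm i/(1+\mathrm iy)$. It multiplies $k-k^*$ by $-\mathrm iy$, which proves divergence for $T>1$.

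By induction, each $\alpha\in V_n$ has a kernel $-\mathrm iQ(\mathrm iy)$, where $Q$ is a real polynomial of degree less than $n$. Put $P(z)=1-(1+z)Q(z)$ and $h(x)=xP(\mathrm iTx)$. Then $\deg h\le n+1$, $|h(\mathrm i/T)|=1/T$, and $|h|$ is even on $\RR$. Moreover
\[
\|\alpha-\alpha^*\|^2=2\int_0^T\frac{y|P(\mathrm iy)|^2}{1+y^2}\ud y\ge\frac{T^2}{1+T^2}\int_{-1}^1|h(x)|^2\ud x .
\]
Laplace's formula $\mathsf P_j(z)=\pi^{-1}\int_0^\pi(z+\sqrt{z^2-1}\cos s)^j\ud s$ for the Legendre polynomials gives $|\mathsf P_j(\mathrm i/T)|\le R^j$, with $R=\exp(\operatorname{arsinh}(1/T))$. Expanding $h$ in these polynomials and using the Cauchy--Schwarz inequality, we find
\[
T^{-2}\le\tfrac12(n+2)^2R^{2n+2}\int_{-1}^1|h(x)|^2\ud x .
\]
Comparing derivatives shows that $2\operatorname{arsinh}s<3\log(1+s)$ for $s>0$. Hence $R^{-2}>q_*^3$, and this strict inequality absorbs the factor $(n+2)^2$.
\end{proof}

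\begin{proof}[Proof of Proposition~\ref{prop:exp}]
Fix a small $\eta\in(0,1/2]$. Let $n=\lfloor2^{1/(4\eta)}/20\rfloor$ and $\Sigma=\{1\le|z|\le4,\ |\arg z|\le\pi-4\eta\}$.

\emph{Step 1: a polynomial bound.} Suppose that $\deg P\le n$ and $|P|\le1$ on $\Sigma$. Bernstein's inequality states that a polynomial of degree at most $n$ bounded by $1$ on $[-1,1]$ is bounded by $(2|\xi|+1)^n$ at $\xi\in\mathbb C$. Applied on $[1,4]$, it gives $|P|\le10^n$ for $|z|\le4$. On the rectangle $|s|\le\log2$, $|y|\le4\eta$, compare the subharmonic function $\log|P(-2e^{s+\mathrm iy})|$ with the harmonic function
\[
\tfrac12\cosh\big(s/(4\eta)\big)\cos\big(y/(4\eta)\big).
\]
The latter is positive on the sides $|y|=4\eta$, which are mapped into $\Sigma$. On the other two sides it is at least $2^{1/(4\eta)}/8\ge n\log10$. The maximum principle gives $|P|\le e^{1/2}$ on the whole circle $|z|=2$. Hence $|P(0)|\le e^{1/2}<2$.

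The polynomials of degree at most $n$ form a finite-dimensional space. So there is a finite set $\{z_j\}\subset\Sigma$ with $\max_j|P(z_j)|\ge1/2$ whenever $\deg P\le n$ and $P(0)=1$. By the minimax theorem, there is a probability vector $(\pi_j)$ such that all these polynomials satisfy
\begin{equation}\label{eq:poly}
\sum_j\pi_j|P(z_j)|^2\ge1/4 .
\end{equation}
Let $m^*=(\sqrt{\pi_j})_j$ and $R=\operatorname{diag}(\sqrt{z_j})$, with principal square roots, and regard the complex space as a real Euclidean space. Then $\|R\|\le2$ and $h\cdot Rh\ge\sin(2\eta)|h|^2\ge\eta|h|^2$.

\emph{Step 2: the game.} Define the following linear functions of $m-m^*$:
\[
p=\frac2\eta R(m-m^*),\qquad v=\frac\eta8Rp,\qquad w=p-v .
\]
We have $p\cdot v\ge\eta^2|p|^2/8$ and $|v|^2\le\eta^2|p|^2/16$. It follows that $|w|\le|p|$ and $w\cdot v\ge\eta^2|p|^2/16\ge|v|^2$. With $k=32/\eta^2$, we obtain
\[
|w-v|^2\le|w|^2-w\cdot v\le(1-1/k)^2|w|^2 .
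\]
Let $\Pi_r$ be the projection on the centered ball of radius $r$. Put $l=16k/\eta$, $a=1+l^2/4$ and
\[
\Gamma(y,m)=k\big(\Pi_{|w|}-\Pi_{(1-1/k)|w|}\big)(ay-w+v).
\]
In $y$, this is a radial field about $(w-v)/a$ with a nonnegative nondecreasing profile. It is therefore the gradient of a convex function. Since $\Pi_r(z)$ is $1$-Lipschitz in $z$ and in $r$, the map $\Gamma$ is $2ka$-Lipschitz in $y$ and $l$-Lipschitz in $m$. Furthermore,
\begin{equation}\label{eq:Gam}
\Gamma(0,m)=0,\qquad\Gamma(-v/a,m)=-w .
\end{equation}
For a measure $\mu$ with mean $m$, set
\[
H(x,\mu)=p-x+a(x-m)+\Gamma(x-m,m)-\int\Gamma(y-m,m)\,\mu(\mathrm dy).
\]
Since $a\ge1$, there is a function $g$, convex in $x$, with $\partial_xg=H/T$ and $g(0,\mu)=0$.

To check A3, take two random vectors and decompose each as $X=m+Y$ with $\EE Y=0$. Then
\[
\EE[\Delta(X+H)\cdot\Delta X]\ge2|\Delta m|^2+a\,\EE|\Delta Y|^2-l|\Delta m|(\EE|\Delta Y|^2)^{1/2}
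\ge|\Delta m|^2+\EE|\Delta Y|^2=\EE|\Delta X|^2 .
\]
So $H$ is weakly monotone. Its Lipschitz constants in $x$ and $\mu$, and $|H(0,\delta_0)|$, are at most $C_1\eta^{-8}$ for an absolute constant $C_1$. Choose $\eta=(C_1/T)^{1/8}$. Then Assumption~\ref{as} holds with $K=1$, and $n\ge\exp(c_0T^{1/8})$ for large $T$.

\emph{Step 3: best responses.} Identify a constant control $m/T$ with its terminal position $m$. The best response to it is the constant control whose terminal position $x$ solves $x+H(x,\delta_m)=0$. By \eqref{eq:Gam},
\[
x=m-v/a=m-\frac1{4a}R^2(m-m^*).
\]
Thus the equilibrium is $m^*$. Every $m\in V_n$ satisfies $m^*-m=P(R^2)m^*$ for a polynomial with $\deg P\le n$ and $P(0)=1$. By \eqref{eq:poly}, $|m-m^*|\ge1/2=|m^*|/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dyn}]
Below, $C$ depends only on $K,c,\bar T$. Estimate \eqref{eq:state} holds with $|\Delta\alpha|^2+\tau^2|\Delta\gamma|^2$ in place of $|\Delta\alpha|^2$. Take the measure argument either fixed or equal to $\mu^M[u]$. In both cases the proof of Lemma~\ref{lem:op} gives
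\[
\ip{\Delta\nabla_uJ}{\Delta u}\ge C^{-1}\|\Delta\alpha\|^2-\tau^2\|\Delta\gamma\|^2,\qquad\|\Delta\nabla_\gamma J\|\le C\tau\|\Delta u\|.
\]
Also $\|\Delta\beta\|\le CK_\beta\sqrt T\|\Delta u\|\le C\tau^2\|\Delta u\|$. Therefore
\begin{align*}
\ip{\Delta F}{\Delta u}&=\ip{\Delta\nabla_uJ}{\Delta u}+\|\Delta\gamma\|^2-\ip{\Delta\nabla_\gamma J+\Delta\beta/\tau}{\Delta\gamma}\\
&\ge C^{-1}\|\Delta\alpha\|^2+\|\Delta\gamma\|^2-C\tau\|\Delta u\|^2 .
\end{align*}
For small $\tau$ this is strong monotonicity. The Lipschitz bounds follow as before, so Lemma~\ref{lem:op} holds for pairs. The variational inequality for $F(\cdot,\mu)$ characterizes the exact response, and the one for $F^\infty$ characterizes the equilibrium. This gives uniqueness and Proposition~\ref{prop:sig}(a).

The proof of Theorem~\ref{thm:main} used the fact that $F(\cdot,\mu)$ is a gradient only to check condition (iii), so it remains to check (iii) directly. Keep the notation of that proof. Put $F'=F(x_n,\tilde\mu^{(n)})/\lambda$, $v=u_n-x_n$ and $s=\ip{F_n}v$. An exact response satisfies $\ip{F'}{x_n-z}\le0$ for every admissible $z$. Taking $z=u_n$ and using strong monotonicity gives $s\ge\|v\|^2$, so the left side of (iii) is at least $s/2$. Since $\|F_n-F'\|\le L\|v\|$,
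\[
\ip{F_n}{u_n-z}-\tfrac L2\|u_n-z\|^2\le s+L\|v\|\big(\|v\|+\|u_n-z\|\big)-\tfrac L2\|u_n-z\|^2\le\tfrac52Ls .
\]
Hence (iii) holds with $\theta=1/(5L)$.
\end{proof}

\end{document}
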